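# SHARP ERROR BOUNDS FOR THE PERTURBATION APPROACH TO AN INVERSE QUADRATIC PROGRAMMING PROBLEM OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of changing the objective and the right-hand side of a convex quadratic program over $J$ second-order cones as little as possible so that a given point becomes optimal. Zhang, Zhang, Wu and Zhang smoothed its complementarity constraints with a parameter $\mu$. For a constraint matrix of full row rank, they proved continuity of the optimal value and outer semicontinuity of the solution set at $\mu=0$. We remove the rank assumption and determine the rates. For every matrix and all data we give explicit upper and lower bounds on the error in the optimal value, and both bounds are attained. This error is $O(\mu^2)$, $O(\mu^{4/3})$ or $O(\mu)$ when the given point is, respectively, strictly feasible, feasible or arbitrary for the estimated constraints. The parameters recovered from global minimizers, or as limits along minimizing sequences, converge at the same three rates on average over the data. For generic data with a strictly feasible point they are unique for small $\mu$ and converge at rate $\mu^2$. For all data they converge at some Hölder rate, but the exponent can be as small as $2/(2^{J+1}-1)$, even for a nonsingular matrix.

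## 1. Introduction

Inverse optimization asks for the smallest change in the parameters of a model that makes a prescribed point optimal. The subject began with network and linear models [2, 6] and was extended to conic programs in [11]. If the right-hand side may change together with the objective, the inverse problem has complementarity constraints and is nonconvex. A perturbation approach to this situation was developed for quadratic programs by Zhang, Zhang and Xiao [19], and over second-order cones by Zhang, Zhang, Wu and Zhang [21]. For general programs with second-order cone complementarity constraints, see the smoothing method of [20] and the recent augmented Lagrangian method of [15].

Convergence rates are known for scalar complementarity constraints. Ralph and Wright [16] obtained distance estimates near a strongly stationary point satisfying a second-order sufficient condition. Bouza and Still [5] proved, in our notation, the rate $O(\mu)$ for feasible sets and for solutions under generic regularity assumptions. Basu and Mohammad-Nezhad [3] gave effective Hölder rates for bounded central paths in polynomial optimization. The bounds on optimal values in this paper are global. They need no constraint qualification, no growth condition, and not even the existence of a minimizer.

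### 1.1. Motivation

The main convergence result of [21], Theorem 4.2 there, leaves two questions open.

First, it assumes that the constraint matrix has full row rank. This excludes the facility location problem that motivates [21]: with $m\ge2$ customers, the matrix has $3m$ rows and only $m+2$ columns.

Second, the perturbed problem is solved in practice for one fixed $\mu$, and a semicontinuity statement does not say how large the resulting error is.

### 1.2. The problem description, main results and paper organization

Let $Q=Q_{m_1+1}\times\dots\times Q_{m_J+1}\subset\mathbb R^q$, where $m_j\ge1$ and $Q_{m+1}=\{(z_1;z_2)\in\mathbb R\times\mathbb R^m:\|z_2\|\le z_1\}$. The forward problem is

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax-b\in Q. \tag{1.1}$$

The matrix $A$ and a point $x_0$ are fixed. We replace $b$ by the slack $v=Ax_0-b$ and write $p=(G,c,v)$. Let $\mathcal O$ be the set of all $p$ such that $G\succeq0$ and $x_0$ solves (1.1). Given an estimate $p^0=(G^0,c^0,v^0)$ with $G^0$ symmetric, the inverse problem is

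$$\inf\{F(p):p\in\mathcal O\},\qquad F(p):=\tfrac12\|p-p^0\|^2. \tag{1.2}$$

For $\mu\ge0$, the perturbed problem of [21] is

$$(\mathrm P_\mu)\qquad \min\ f(u,v)\quad\text{s.t.}\quad (u,v)\in\Omega(\mu),$$

where

$$f(u,v):=\min_{G\succeq0}F(G,A^Tu-Gx_0,v),\qquad \Omega(\mu):=\Big\{(u,v):u+v=\sqrt{(u-v)^2+4\mu^2e}\Big\}.$$

The Jordan-algebraic notation is recalled in Section 2.2. Let $\kappa(\mu)$ be the infimum and $S(\mu)$ the set of global minimizers of $(\mathrm P_\mu)$. Theorem 4.2 of [21], in whose setting $v^0\in Q$, states that $\kappa$ is continuous and $S$ is outer semicontinuous at $0$ if $A$ has full row rank.

We improve this theorem as follows.

1. For every $A$ and $p^0$, we prove $-J\|A\|\mu^2\le\kappa(\mu)-\kappa(0)\le J\,\Gamma(\mu)$, where $\Gamma$ is an explicit scalar function. Both bounds are attained (Theorem 4.1). The error is $O(\mu^2)$ if $v^0\in\operatorname{int}Q$, $O(\mu^{4/3})$ if $v^0\in Q$, and $O(\mu)$ in general.

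2. The problems $(\mathrm P_\mu)$ are solvable for all data exactly when the range of $A$ meets $\operatorname{int}Q$. In that case $S(\mu)$ approaches $S(0)$ with an explicit Hölder exponent. For arbitrary $A$, the recovered parameters, defined in Section 3, still converge at a Hölder rate (Proposition 3.1 and Theorem 4.2).

3. For every $A$, the mean error of the recovered parameters over compact convex sets of data has the three orders of item 1. For generic $(c^0,v^0)$ with $v^0\in Q$, the error is $O(\mu^2)$ (Theorem 5.1). If $A$ has full row rank, $v^0\in Q$ is arbitrary and $c^0$ is generic, then $u$ and $v$ converge at the rates $\mu^{4/3}$ and $\mu^{2/3}$ (Theorem 5.2). None of these orders can be improved.

4. Genericity cannot be dropped. For every $J$ there is an instance with $A$ nonsingular and $v^0\in\operatorname{int}Q$ whose solutions converge at exactly the rate $\mu^{2/(2^{J+1}-1)}$ (Theorem 6.1).

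Section 2 collects the tools, and Section 3 rewrites the problems as nearest-point problems. Sections 4 and 5 treat arbitrary and generic data. Section 6 contains the examples.

Throughout, vectors carry the Euclidean norm, symmetric matrices the Frobenius norm, and $A$ the operator norm. We fix $\alpha>0$ with $\|A\|\le\alpha$. The metric projection onto a closed convex set $K$ is $\Pi_K$, and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes positive constants independent of $\mu$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

## 2. Preliminaries

### 2.1. Background in semi-algebraic geometry

We use the following standard facts [4, 9].

- **(F1)** A set defined by a first-order formula in polynomial equations and inequalities is semi-algebraic.
- **(F2)** A semi-algebraic set of Lebesgue measure zero lies in the zero set of a nonzero polynomial. In $\mathbb R$, it is finite.
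- **(F3)** A semi-algebraic function of $\mu\in(0,\varepsilon)$ either vanishes near $0$ or is asymptotic to $a\mu^\gamma$ as $\mu\searrow0$, with $a\ne0$ and $\gamma\in\mathbb Q$.
- **(F4)** The number of connected components of the members of a semi-algebraic family of sets is uniformly bounded.

We also need the effective Łojasiewicz inequality of Kurdyka and Spodzieja. The form below follows from their local statement by compactness.

**Lemma 2.1** ([14]). *Let $P:\mathbb R^N\to\mathbb R^k$ be a polynomial map of degree at most $d$, where $d\ge2$, with nonempty zero set $Z$. On every compact set there is a constant $C$ such that*
$$\operatorname{dist}(x,Z)^{d(6d-3)^{N-1}}\le C\|P(x)\|.$$

### 2.2. Basic results for second-order cones

For the following facts see [10]. A *frame* $e_1,\dots,e_{2J}$ consists, for each block $j$, of two vectors $\frac12(1;\pm\omega_j)$ with $\|\omega_j\|=1$, padded with zeros in the other blocks. These vectors are pairwise orthogonal and satisfy $\|e_i\|^2=\frac12$. Their sum is the identity $e$, all of whose blocks equal $(1;0)$.

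Every $z\in\mathbb R^q$ is a linear combination of the vectors of some frame. The coefficients are its *spectral values* $z_{j1}\pm\|z_{j2}\|$, and we denote the smallest by $\lambda_{\min}(z)$. Squares and square roots act on the spectral values, and $z\in Q$ if and only if $\lambda_{\min}(z)\ge0$. For every frame,

$$2\langle z,e_i\rangle\ge\lambda_{\min}(z). \tag{2.1}$$

For a single block we write $\det z=z_1^2-\|z_2\|^2$ and $\hat z=(z_1;-z_2)$.

**Lemma 2.2.** *Let $\mu\ge0$. Then $(u,v)\in\Omega(\mu)$ if and only if, in some frame,*

$$u=\sum_i s_ie_i,\qquad v=\sum_i t_ie_i,\qquad s_i,t_i\ge0,\qquad s_it_i=\mu^2. \tag{2.2}$$

*In that case $\langle u,v\rangle=J\mu^2$. If $\mu>0$, then $v_j=\mu^2\hat u_j/\det u_j$ in every block. Moreover, $\Omega(0)=\{(u,v)\in Q\times Q:\langle u,v\rangle=0\}$.*

*Proof.* Write $u-v=\sum z_ie_i$. The defining equation says that $u+v=\sum(z_i^2+4\mu^2)^{1/2}e_i$, which gives (2.2). The converse follows from $(s_i+t_i)^2=(s_i-t_i)^2+4s_it_i$. The two formulas follow from (2.2). For $\mu=0$, (2.2) says that $u=\Pi_Q(u-v)$ and $v=\Pi_Q(v-u)$, so the last assertion is Moreau's decomposition. ∎

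## 3. Problem reformulation

Without a rank assumption, multipliers may be unbounded or may fail to exist. We therefore work in the space of parameters. Define

$$\mathcal K(\mu):=\{(G,c,v):\ G\succeq0,\ c+Gx_0=A^Tu\text{ for some }u\text{ with }(u,v)\in\Omega(\mu)\}.$$

Then $\kappa(\mu)=\frac12\operatorname{dist}^2(p^0,\mathcal K(\mu))$. We call

$$\Sigma(\mu):=\operatorname*{argmin}\{F(p):p\in\operatorname{cl}\mathcal K(\mu)\}$$

the set of *recovered parameters*. It is always nonempty and compact.

Let $\pi(u,v)=(G,A^Tu-Gx_0,v)$, where $G$ is the unique minimizer in the definition of $f(u,v)$. The set $\Sigma(\mu)$ contains $\pi(S(\mu))$. It also contains all cluster points of $\pi(u^k,v^k)$ along minimizing sequences of $(\mathrm P_\mu)$. By (F1), $\kappa$, $S$ and $\Sigma$ depend semi-algebraically on $\mu$ and the data.

The first lemma shows that $(\mathrm P_0)$ represents (1.2) even when the KKT conditions are not necessary for (1.1). It is a form of the known sequential multiplier rules for convex programs; see [12].

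**Lemma 3.1.** *We have $\mathcal K(0)\subset\mathcal O\subset\operatorname{cl}\mathcal K(0)$. Hence $\kappa(0)$ is the infimum in (1.2), and $\Sigma(0)$ is the set of points of $\operatorname{cl}\mathcal O$ nearest to $p^0$.*

*Proof.* The first inclusion is the sufficiency of the KKT conditions. Let $(G,c,v)\in\mathcal O$ and $g=c+Gx_0$. Then $v\in Q$, and $\langle g,y\rangle\ge0$ whenever $Ay+v\in Q$. Let $y^k$ minimize

$$\langle g,y\rangle+\tfrac12\|y\|^2+\tfrac k2\operatorname{dist}^2(Ay+v,Q).$$

The minimum is at most $0$. So $(y^k)$ is bounded, and every cluster point $\bar y$ satisfies $A\bar y+v\in Q$ and $\langle g,\bar y\rangle+\frac12\|\bar y\|^2\le0$. It follows that $y^k\to0$.

Put $v^k=\Pi_Q(Ay^k+v)$ and $u^k=k\,\Pi_Q(-Ay^k-v)$. Then $(u^k,v^k)\in\Omega(0)$, and stationarity gives $g+y^k=A^Tu^k$. Thus $(G,c+y^k,v^k)$ lies in $\mathcal K(0)$ and converges to $(G,c,v)$. ∎

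**Lemma 3.2.** *Let $\mu\ge0$ and $(G,c,v)\in\Sigma(\mu)$.*

(a) *With $\mathcal Bx:=\frac12(xx_0^T+x_0x^T)$, we have $G=\Pi_{\mathcal S^n_+}\big(G^0+\mathcal B(c-c^0)\big)$.*

(b) *The value $\kappa(\mu)$ is a locally Lipschitz function of $(c^0,v^0)$. If it is differentiable in $c^0$, then $c=c^0-\nabla_{c^0}\kappa(\mu)$. If it is differentiable in $v^0$, then $v=v^0-\nabla_{v^0}\kappa(\mu)$.*

*Proof.* Put $g=c+Gx_0$. For every $G'\succeq0$, the point $(G',g-G'x_0,v)$ belongs to $\operatorname{cl}\mathcal K(\mu)$. So $G$ minimizes $\frac12\|G'-G^0\|^2+\frac12\|g-G'x_0-c^0\|^2$ over $G'\succeq0$. The gradient of this function at $G$ is $G-G^0-\mathcal B(c-c^0)$, which gives (a); compare (3.8) and (3.9) in [21].

A squared distance function is locally Lipschitz. As a function of the data, $\frac12\|(G,c,v)-p^0\|^2$ majorizes $\kappa(\mu)$ and agrees with it at the given data. Their partial gradients therefore agree when they exist. This proves (b). ∎

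The exact replacement for full row rank, as far as solvability is concerned, is the condition

$$\text{(S)}\qquad Ay\in\operatorname{int}Q\ \text{ for some }y\in\mathbb R^n.$$

It holds for the facility location problem of [21], where $y=(1;\dots;1;0;0)$ gives $Ay=e$.

**Proposition 3.1.** *If (S) holds, then $S(\mu)$ is nonempty and compact and $\Sigma(\mu)=\pi(S(\mu))$ for all data and all $\mu\ge0$. Moreover, $\bigcup_{\mu\le1}S(\mu)$ is bounded. If (S) fails and $v^0=0$, then $S(\mu)=\emptyset$ for every $\mu>0$.*

*Proof.* Under (S) there is $\varepsilon>0$ such that $\langle y,A^Tu\rangle\ge\varepsilon\|u\|$ for all $u\in Q$. So a bound on $(G,c,v)$ bounds $u$. Therefore $\mathcal K(\mu)$ is closed, and the finite convex function $f$ has compact sublevel sets on $Q\times Q$. Since $\kappa(\mu)\le f(\mu e,\mu e)$, the first assertions follow.

If (S) fails, separation gives $0\ne\bar u\in Q$ with $A^T\bar u=0$. Let $\mu>0$ and $(u,v)\in\Omega(\mu)$. Put $u'=u+\bar u$, and choose $v'$ with $(u',v')\in\Omega(\mu)$. By the triangle inequality, adding $\bar u$ decreases none of the spectral values $u_{j1}\pm\|u_{j2}\|$, and it increases their sum. As $\|v\|^2=\frac12\mu^4\sum s_i^{-2}$, we get $\|v'\|<\|v\|$. Since $A^Tu'=A^Tu$ and $v^0=0$, this gives $f(u',v')<f(u,v)$. ∎

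## 4. Convergence behavior for arbitrary data

We begin with a quantitative form of [21, Proposition 4.1]. Estimates of this kind are standard for smoothing functions [5, 10].

**Proposition 4.1.** *The Hausdorff distance between $\Omega(\mu)$ and $\Omega(0)$ equals $\sqrt{2J}\,\mu$. That between $\mathcal K(\mu)$ and $\mathcal K(0)$ is at most $\sqrt{J(1+\alpha^2)}\,\mu$.*

*Proof.* We use (2.2). If $s_it_i=\mu^2$, subtract $\min\{s_i,t_i\}\le\mu$ from both numbers. If $s_it_i=0$, add to both the number in $[0,\mu]$ that makes their product $\mu^2$. In either direction, $u$ and $v$ each move by at most $\sqrt J\mu$. Keeping $G$ fixed gives both upper bounds. Finally, $(0,0)\in\Omega(0)$, while $\|u\|^2+\|v\|^2\ge2J\mu^2$ on $\Omega(\mu)$. ∎

This proposition gives an error $O(\mu)$ in the optimal value. To do better, we allow comparison points that are far from the given point but have nearly the same cost.

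The next lemma moves along a line in both directions and keeps the better endpoint, in the spirit of pipage rounding [1]. A different rounding, with a multiplicative guarantee, is used in [8] for projection onto the semidefinite complementarity set.

**Lemma 4.1.** *Let $0\le\nu<\mu$. For every $p\in\mathcal K(\mu)$ there is $p'\in\mathcal K(\nu)$ such that*
$$F(p')\le F(p)+J\alpha(\mu^2-\nu^2).$$

*Proof.* Let $p=(G,c,v)$ have multiplier $u$, and use (2.2). We treat the indices $i=1,\dots,2J$ in turn. At step $i$, consider the move

$$u\mapsto u+\xi e_i,\qquad c\mapsto c+\xi A^Te_i,\qquad v\mapsto v-\alpha\xi e_i .$$

It preserves the equation $c+Gx_0=A^Tu$ and changes only the pair $(s_i,t_i)$. The value $\varphi(\xi)$ of $F$ after the move is a quadratic function of $\xi$ with

$$\varphi''=\|A^Te_i\|^2+\alpha^2\|e_i\|^2\le\alpha^2 .$$

The equation $(s_i+\xi)(t_i-\alpha\xi)=\nu^2$ has two roots $\xi_1<0<\xi_2$. Both lie in $[-s_i,t_i/\alpha]$, so both give nonnegative pairs, and $-\xi_1\xi_2=(\mu^2-\nu^2)/\alpha$.

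The affine function that agrees with $\varphi$ at $\xi_1$ and $\xi_2$ takes the value $\varphi(0)-\frac12\varphi''\xi_1\xi_2$ at $0$. Hence

$$\min\{\varphi(\xi_1),\varphi(\xi_2)\}\le\varphi(0)+\tfrac12\alpha(\mu^2-\nu^2).$$

Choose the better root. After $2J$ steps every product equals $\nu^2$, and the stated bound holds. ∎

For the opposite direction, put

$$\lambda:=\lambda_{\min}(v^0),\qquad \beta:=\Big(\frac{2\kappa(0)-\operatorname{dist}^2(v^0,Q)}{J}\Big)^{1/2}.$$

Every point of $\mathcal K(0)$ has $v\in Q$, and $(0,0,\Pi_Q(v^0))\in\mathcal K(0)$. So $\beta$ is well defined, and

$$J\beta^2\le\|G^0\|^2+\|c^0\|^2. \tag{4.1}$$

For $\mu>0$, define

$$\Gamma(\mu):=\min_{\tau>0}\Big\{\frac{\alpha\beta\mu^2}{\tau}+\frac{\alpha^2\mu^4}{2\tau^2}+\frac12(\tau-\lambda)_+^2-\frac12\lambda_-^2\Big\}. \tag{4.2}$$

**Lemma 4.2.** *For every $\mu>0$, $\kappa(\mu)\le\kappa(0)+J\,\Gamma(\mu)$.*

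*Proof.* Fix $\tau>0$ and $\varepsilon>0$. Take $p=(G,c,v)\in\mathcal K(0)$ with $F(p)\le\kappa(0)+\varepsilon$. Since $v\in Q$, we have $\|c-c^0\|^2\le J\beta^2+2\varepsilon$.

Let $u$ be a multiplier for $p$, and use (2.2) with $s_it_i=0$. Put $a_i=2\langle v^0,e_i\rangle$, so that $a_i\ge\lambda$ by (2.1). Define

$$\tau_i=\max\{\tau,a_i\},\qquad s_i'=\max\{s_i,\mu^2/\tau_i\},\qquad t_i'=\mu^2/s_i'\in(0,\tau_i].$$

Let $u'=\sum s_i'e_i$, $v'=\sum t_i'e_i$ and $c'=c+A^T(u'-u)$. Then $(G,c',v')\in\mathcal K(\mu)$.

Since $0\le s_i'-s_i\le\mu^2/\tau$, we have $\|c'-c\|\le\alpha\sqrt J\mu^2/\tau$. Hence

$$\tfrac12\|c'-c^0\|^2-\tfrac12\|c-c^0\|^2\le\sqrt{J\beta^2+2\varepsilon}\;\frac{\alpha\sqrt J\mu^2}{\tau}+\frac{J\alpha^2\mu^4}{2\tau^2}. \tag{4.3}$$

The function $\chi(a):=(\tau-a)_+^2-a_-^2$ equals $\tau^2-2\tau a$ for $a\le0$ and $(\tau-a)_+^2$ for $a\ge0$. It is therefore nonnegative and nonincreasing. We claim that

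$$(t_i'-a_i)^2-(t_i-a_i)^2\le\chi(a_i).$$

If $s_i=0$, then $t_i'-a_i=(\tau-a_i)_+$, and $(t_i-a_i)^2\ge(a_i)_-^2$ because $t_i\ge0$. If $s_i>0$, then $t_i=0$. By convexity on $[0,\tau_i]$, the left side is then at most $\max\{0,(\tau-a_i)_+^2-a_i^2\}\le\chi(a_i)$. This proves the claim.

The orthogonal projection of $v^0$ onto the span of the frame is $\sum a_ie_i$. Therefore

$$\tfrac12\|v'-v^0\|^2-\tfrac12\|v-v^0\|^2\le\tfrac14\sum_{i=1}^{2J}\chi(a_i)\le\tfrac J2\chi(\lambda). \tag{4.4}$$

Add (4.3) and (4.4), let $\varepsilon\searrow0$, and minimize over $\tau$. ∎

We can now state the main results for arbitrary data.

**Theorem 4.1.** *For every $A$, $x_0$ and $p^0$, the function $\mu\mapsto\kappa(\mu)+J\alpha\mu^2$ is nondecreasing on $[0,\infty)$. For every $\mu>0$,*

$$-J\alpha\mu^2\ \le\ \kappa(\mu)-\kappa(0)\ \le\ J\,\Gamma(\mu), \tag{4.5}$$

*and*

$$\Gamma(\mu)\le\begin{cases}\alpha\beta\mu^2/\lambda+\alpha^2\mu^4/(2\lambda^2)&\text{if }v^0\in\operatorname{int}Q,\\[2pt] \frac32(\alpha\beta)^{2/3}\mu^{4/3}+\alpha\mu^2&\text{if }v^0\in Q,\\[2pt] \sqrt\alpha\,(\beta+\lambda_-)\,\mu+\alpha\mu^2&\text{for every }v^0.\end{cases} \tag{4.6}$$

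*Both bounds in (4.5) are attained, for every $Q$ and with $\|A\|=\alpha$. For all $\beta\ge0$ and $\lambda\in\mathbb R$, some instance with these values attains the upper bound for all $\mu>0$. For all $\lambda>0$, some instance attains the lower bound for all $\mu\le\lambda/(2\sqrt\alpha)$.*

*Proof.* Monotonicity and (4.5) follow from Lemmas 4.1 and 4.2. The first and third bounds in (4.6) follow by taking $\tau=\lambda$ and $\tau=\sqrt\alpha\,\mu$ in (4.2).

For the second bound, put $\tau_1=(\alpha\beta\mu^2)^{1/3}$, $\tau_2=\sqrt\alpha\,\mu$ and $\tau^2=\tau_1^2+\tau_2^2$. When $\lambda\ge0$, the expression in (4.2) is at most $\tau_1^2+\frac12\tau_2^2+\frac12\tau^2=\frac32\tau_1^2+\tau_2^2$.

The instances attaining the bounds are given in Example 6.1. ∎

Thus (4.2) is the exact worst case in terms of $J,\alpha,\beta,\lambda$. It does not involve $n$, $x_0$ or the dimensions of the cones in any other way.

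The proof also produces feasible points for the inverse problem. Suppose that $(u,v)\in\Omega(\mu)$ and $f(u,v)\le\kappa(\mu)+\varepsilon$. The $2J$ binary choices of Lemma 4.1 turn $\pi(u,v)$ into parameters for which $x_0$ is exactly optimal. Their cost exceeds the infimum in (1.2) by at most $\varepsilon+J\Gamma(\mu)+J\alpha\mu^2$.

**Theorem 4.2.** *Let $x_0$ and $p^0$ be arbitrary.*

(a) *For every $A$ there is $\gamma>0$, which may depend on the instance, such that*
$$\max_{p\in\Sigma(\mu)}\operatorname{dist}(p,\Sigma(0))=O(\mu^\gamma)\qquad(\mu\searrow0).$$

(b) *If (S) holds, then*
$$\max_{(u,v)\in S(\mu)}\operatorname{dist}\big((u,v),S(0)\big)=O(\mu^\gamma)\quad\text{with}\quad\gamma=21^{-N},\quad N=2q+\tfrac12n(n+1).$$
*If in addition $x_0=0$, one can take $N=2q$.*

*Proof.* (a) Let $\mu_k\searrow0$ and $p^k\in\Sigma(\mu_k)$. By Theorem 4.1, $F(p^k)\to\kappa(0)$, so $(p^k)$ is bounded. By Proposition 4.1, its cluster points lie in $\operatorname{cl}\mathcal K(0)$, and hence in $\Sigma(0)$. The maximum in (a) is thus a semi-algebraic function of $\mu$ that tends to $0$, and (F3) applies.

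(b) For $(y,z,Y)\in\mathbb R^q\times\mathbb R^q\times\mathcal S^n$, define

$$P(y,z,Y)=\Big(\langle y^2,z^2\rangle,\ F(Y^2,\,A^Ty^2-Y^2x_0,\,z^2)-\kappa(0)\Big).$$

This is a polynomial map of degree at most $4$ in $N$ variables. Its zero set $Z$ is nonempty by Proposition 3.1, and $(y^2,z^2)\in S(0)$ for every $(y,z,Y)\in Z$.

Let $\mu\le1$, $(u,v)\in S(\mu)$ and $\pi(u,v)=(G,c,v)$. The point $(\sqrt u,\sqrt v,\sqrt G)$ lies in a fixed bounded set. At this point, $P$ takes the value $(J\mu^2,\kappa(\mu)-\kappa(0))=O(\mu)$. By Lemma 2.1, the distance from this point to $Z$ is $O(\mu^{1/(4\cdot21^{N-1})})$. Since squaring is Lipschitz on bounded sets, (b) follows.

If $x_0=0$, then $G=\Pi_{\mathcal S^n_+}(G^0)$ is constant, and the variable $Y$ can be omitted. ∎

## 5. Convergence behavior for generic data

By Lemma 3.2, the error in the parameters is governed by the gradient of the error in the value with respect to the data. For general compact sets, Chazal, Cohen-Steiner and Mérigot [7] used this relation to bound the $L^1$ distance between metric projections. Their argument takes a square root of the error in the value.

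In a semi-algebraic family there is no such loss, because the functions have boundedly many oscillations along lines. Counting points in level sets in this way is a standard device of tame geometry [18].

**Lemma 5.1.** *Let $r:(0,1]\times\mathbb R^N\to\mathbb R$ be semi-algebraic, with $r(\mu,\cdot)$ locally Lipschitz for each $\mu$.*

(a) *There is a constant $K$ such that, for every $\mu$ and every compact convex set $B$,*
$$\int_B\|\nabla_wr(\mu,w)\|\,dw\le K(\operatorname{diam}B)^{N-1}\max_B|r(\mu,\cdot)|.$$

(b) *Let $U$ be open and semi-algebraic, and let $\theta\in\mathbb Q$. Suppose that $\max_B|r(\mu,\cdot)|=O(\mu^\theta)$ for every closed ball $B\subset U$. Then, for generic $w\in U$, the gradient $\nabla_wr(\mu,w)$ exists for all small $\mu>0$, and $\mu^{-\theta}\nabla_wr(\mu,w)$ has a finite limit as $\mu\searrow0$.*

*Proof.* (a) By (F4), there is $K_0$ such that every level set of $r(\mu,\cdot)$ on every line has at most $K_0$ components. On a given line, only countably many level sets contain an interval. The others have at most $K_0$ points.

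Let $g$ be the restriction of $r(\mu,\cdot)$ to the intersection of $B$ with a line parallel to a coordinate axis. The one-dimensional area formula gives

$$\int|g'|=\int\#g^{-1}(y)\,dy\le2K_0\max_B|r(\mu,\cdot)|.$$

The projection of $B$ along that axis has measure at most $(\operatorname{diam}B)^{N-1}$. Integrating over it and summing over the axes gives (a) with $K=2NK_0$.

(b) The set of pairs $(\mu,w)$ at which the gradient does not exist is semi-algebraic. It is null by the theorems of Rademacher and Fubini. For almost every $w$, its section is a null semi-algebraic subset of $(0,1]$, and so is finite.

For such $w$, each coordinate of $\mu^{-\theta}\nabla_wr(\mu,w)$ has a limit in $[-\infty,\infty]$ by (F3). Part (a) and Fatou's lemma, applied along $\mu=1/k$, show that these limits are finite for almost every $w$ in each ball $B\subset U$. The exceptional subset of $U$ is therefore null. It is semi-algebraic by (F1), and (F2) completes the proof. ∎

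Fix arbitrary $A$, $x_0$ and $G^0$. Write $w=(c^0,v^0)$, and put

$$r(\mu,w):=\kappa(\mu)-\kappa(0),\qquad \delta(\mu,w):=\max\{\|p-p'\|:p\in\Sigma(\mu),\ p'\in\Sigma(0)\}.$$

Let $(V,\theta)$ be one of the pairs

$$(\operatorname{int}Q,\,2),\qquad(Q,\,4/3),\qquad(\mathbb R^q,\,1). \tag{5.1}$$

By Theorem 4.1 and (4.1),

$$|r(\mu,w)|\le C\mu^\theta\quad(0<\mu\le1),\quad\text{uniformly on compact subsets of }\mathbb R^n\times V. \tag{5.2}$$

**Theorem 5.1.** *Let $A$, $x_0$ and $G^0$ be arbitrary.*

(a) *For each pair in (5.1) and each compact convex set $B\subset\mathbb R^n\times V$,*
$$\int_B\delta(\mu,w)\,dw\le C\mu^\theta\qquad(0<\mu\le1).$$

(b) *For generic $(c^0,v^0)$, the set $\Sigma(0)$ is a single point $\bar p$, and $\Sigma(\mu)$ is a single point $p_\mu$ for all small $\mu>0$. Moreover, for some $\dot p$,*
$$p_\mu=\bar p+\mu^2\dot p+o(\mu^2)\quad\text{if }v^0\in Q,\qquad p_\mu=\bar p+\mu\dot p+o(\mu)\quad\text{if }v^0\notin Q.$$

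*Proof.* Suppose that $\kappa(0)$ and $\kappa(\mu)$ are both differentiable at $w$. By Lemma 3.2, the sets $\Sigma(0)$ and $\Sigma(\mu)$ are single points $(\bar G,\bar c,\bar v)$ and $(G_\mu,c_\mu,v_\mu)$, and

$$(c_\mu,v_\mu)-(\bar c,\bar v)=-\nabla_wr(\mu,w),\qquad\|G_\mu-\bar G\|\le\|x_0\|\,\|c_\mu-\bar c\|. \tag{5.3}$$

For each $\mu$, this holds for almost every $w$. So (a) follows from Lemma 5.1(a) and (5.2).

For (b), discard $\mathbb R^n\times\operatorname{bd}Q$ and the points where $\kappa(0)$ is not differentiable. Both sets are null and semi-algebraic. Apply Lemma 5.1(b) with $U=\mathbb R^n\times\operatorname{int}Q$ and $\theta=2$, and again with $U=\mathbb R^{n+q}$ and $\theta=1$.

By (5.3), this gives uniqueness and the expansion of $(c_\mu,v_\mu)$. The entries of $\mu^{-\theta}(G_\mu-\bar G)$ are bounded and semi-algebraic in $\mu$, so they converge by (F3). ∎

Part (b) says nothing about $v^0\in\operatorname{bd}Q$, that is, about estimates for which some constraint is active at $x_0$. The next theorem covers this case. Its second part has the hypotheses of [21, Theorem 4.2], together with genericity of $c^0$.

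**Theorem 5.2.** *Fix $A$, $x_0$, $G^0$ and any $v^0\in Q$. For generic $c^0$, the following statements hold.*

(a) *All points of $\Sigma(0)$ have the same components $(\bar G,\bar c)$. For small $\mu>0$, all points of $\Sigma(\mu)$ have the same components $(G_\mu,c_\mu)$, and*
$$\|(G_\mu,c_\mu)-(\bar G,\bar c)\|=O(\mu^{4/3}).$$

(b) *If $A$ has full row rank, then $S(0)=\{(\bar u,\bar v)\}$ and, for small $\mu>0$, $S(\mu)=\{(u_\mu,v_\mu)\}$. Moreover,*
$$\|u_\mu-\bar u\|=O(\mu^{4/3}),\qquad\|v_\mu-\bar v\|=O(\mu^{2/3}).$$

*Proof.* (a) Apply Lemma 5.1(b) to $r$ as a function of $(\mu,c^0)$, with $U=\mathbb R^n$ and $\theta=4/3$. Discard the points where $\kappa(0)$ is not differentiable in $c^0$, and use Lemma 3.2.

(b) Condition (S) holds, so minimizers exist. The formula $u=(AA^T)^{-1}A(c+Gx_0)$ and part (a) give the uniqueness and the rate of $u_\mu$. For $\mu>0$, the vector $u_\mu$ determines $v_\mu$ by Lemma 2.2. For $\mu=0$, we have $\bar v=\Pi_T(v^0)$, where $T=Q\cap\bar u^\perp$.

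The vectors $v_\mu$ are bounded. We show, block by block, that $\operatorname{dist}(v_\mu,T)=O(\mu^{4/3})$.

- If $\bar u_j=0$, then $T_j=Q_{m_j+1}$, which contains $v_{\mu,j}$.
- If $\bar u_j$ is an interior point, then $T_j=\{0\}$, and $v_{\mu,j}=O(\mu^2)$ by Lemma 2.2.
- If $\bar u_j$ is a nonzero boundary point, then $T_j=\mathbb R_+\hat{\bar u}_j$. By Lemma 2.2, $v_{\mu,j}=\sigma\hat u_{\mu,j}$, where $\sigma=\|v_{\mu,j}\|/\|u_{\mu,j}\|$ is bounded. The distance to $T_j$ is at most $\sigma\|u_{\mu,j}-\bar u_j\|$.

Let $\tilde v=\Pi_T(v_\mu)$. The projection inequality, part (a) and (5.2) give

$$\begin{aligned}\|\tilde v-\bar v\|^2&\le\|\tilde v-v^0\|^2-\|\bar v-v^0\|^2\\&=\|v_\mu-v^0\|^2-\|\bar v-v^0\|^2+O(\mu^{4/3})\\&=2\big(\kappa(\mu)-\kappa(0)\big)+O(\mu^{4/3})=O(\mu^{4/3}).\end{aligned}$$

Hence $\|v_\mu-\bar v\|=O(\mu^{2/3})$. ∎

## 6. Sharpness of the results

In the examples of this section we take $n=q$, $x_0=0$ and $G^0=0$, so that

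$$f(u,v)=\tfrac12\|A^Tu-c^0\|^2+\tfrac12\|v-v^0\|^2 .$$

**Example 6.1** (equality in Theorem 4.1). Let $A=\alpha I$ and $v^0=\lambda e$.

First take $c^0=-\beta e$ with $\beta\ge0$. In the coordinates (2.2),

$$f=\tfrac14\sum_{i=1}^{2J}\big[(\alpha s_i+\beta)^2+(t_i-\lambda)^2\big].$$

Thus $\kappa(0)=\frac J2(\beta^2+\lambda_-^2)$, in agreement with the definition of $\beta$, and

$$\kappa(\mu)=\tfrac J2\min_{\tau>0}\big[(\alpha\mu^2/\tau+\beta)^2+(\tau-\lambda)^2\big].$$

The first term decreases in $\tau$, so replacing $(\tau-\lambda)^2$ by $(\tau-\lambda)_+^2$ does not change the minimum. Hence $\kappa(\mu)-\kappa(0)=J\Gamma(\mu)$.

For $\beta>0$, formula (4.2) shows that $\Gamma(\mu)$ has exact order $\mu^2$, $\mu^{4/3}$ or $\mu$ when $\lambda$ is positive, zero or negative, respectively.

Next take $c^0=\lambda e$ with $\lambda>0$, and use the identity

$$(\alpha s-\lambda)^2+(t-\lambda)^2=(\alpha s+t-\lambda)^2+\lambda^2-2\alpha st .$$

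If $2\sqrt\alpha\,\mu\le\lambda$, the equations $\alpha s+t=\lambda$ and $st=\mu^2$ have a nonnegative solution. Hence $\kappa(\mu)=\frac J2\lambda^2-J\alpha\mu^2$, and the lower bound in (4.5) is attained.

**Example 6.2** (the orders in Theorems 5.1 and 5.2). For any instance in which $A$ has full row rank, $u$ is a linear function of $p$. Also, $\langle u,v\rangle$ equals $J\mu^2$ on $\Omega(\mu)$ and $0$ on $\Omega(0)$. Hence $\delta(\mu,w)\ge\mu^2/C$ for $\mu\le1$, locally uniformly in $w$. So the order $\mu^2$ is exact for every such $A$.

Now let $A=I$, and let $c^0$ range over a closed ball $B_1\subset-\operatorname{int}Q$. Then $S(0)=\{(0,\Pi_Q(v^0))\}$. For $(u_\mu,v_\mu)\in S(\mu)$,

$$\|u_\mu\|\le C\langle-c^0,u_\mu\rangle\le C\big(\kappa(\mu)-\kappa(0)\big),\qquad\lambda_{\min}(v_\mu)\ge\frac{\mu^2}{\sqrt2\,\|u_\mu\|}.$$

We combine these inequalities with (5.2).

- If $v^0\notin Q$, then $\lambda_{\min}(v_\mu)\ge\mu/C$, whereas $\lambda_{\min}(\Pi_Q(v^0))=0$. So the order $\mu$ is exact on an open set of data.
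- If $v^0\in Q$ and $\|v^0\|\le1$, then $\lambda_{\min}(v_\mu)\ge\mu^{2/3}/C$. The error is therefore at least of order $\mu^{2/3}$ on the layer $\lambda_{\min}(v^0)\le\mu^{2/3}/(2C)$, whose measure has order $\mu^{2/3}$. So the mean order $\mu^{4/3}$ is exact on $B_1\times\{v^0\in Q:\|v^0\|\le1\}$.
- If $v^0=0$, then $\|u_\mu\|=O(\mu^{4/3})$ and $\|v_\mu\|=O(\mu^{2/3})$, while $\|u_\mu\|\,\|v_\mu\|\ge J\mu^2$. So both orders in Theorem 5.2(b) are exact for all $c^0\in B_1$.

Finally, we show that exceptional data can make the convergence of solutions far slower. Chains of repeated squaring are a classical source of poor error bounds [13, 17]. Here the chain must be realized by a strongly convex objective, and the minimizers of $(\mathrm P_\mu)$ must actually move along it.

**Theorem 6.1.** *For every $J\ge1$ there is an instance with $Q=(Q_3)^J$, $x_0=0$, $A$ square and nonsingular, and $v^0\in\operatorname{int}Q$, for which $S(0)=\{(\bar u,\bar v)\}$ and*

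$$C^{-1}\mu^{2/(2^{J+1}-1)}\le\|(u,v)-(\bar u,\bar v)\|\le C\mu^{2/(2^{J+1}-1)}$$

*for all small $\mu>0$ and all $(u,v)\in S(\mu)$.*

*Proof.* **Step 1: the data.** On the block $u_j=(u_{j1};u_{j2};u_{j3})$, introduce affine coordinates $(\zeta_j,\xi_j,\eta_j)$ by

$$u_{j1}+u_{j2}=1+\zeta_j,\qquad u_{j3}=1+\xi_j,\qquad u_{j1}-u_{j2}=1+2\xi_j+\eta_j .$$

Then

$$\det u_j=\eta_j-\xi_j^2+\zeta_j(1+2\xi_j+\eta_j). \tag{6.1}$$

With $\xi_{J+1}:=0$, put

$$h(u)=\sum_{j=1}^J\big[\zeta_j^2+(\eta_j-\xi_{j+1})^2\big],\qquad D(u)=\sum_{j=1}^J\det u_j .$$

In these coordinates, $h$ is a positive semidefinite quadratic form. On its kernel, the quadratic part of $-D$ equals $\sum\xi_j^2$ and is positive definite. By Finsler's lemma, $M_0h-D$ is strongly convex for some $M_0>0$. Let $-L\le0$ be its minimum.

Choose $\lambda>0$ and $M$ such that

$$\lambda^2>\max\{4L,8\},\qquad M>M_0+L+J\lambda^2/4 .$$

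The strongly convex quadratic function $Mh-D$ equals $\frac12\|A^Tu-c^0\|^2$ up to a constant, for some nonsingular $A$ and some $c^0$. Take $v^0=\lambda e$. Up to a constant, $f$ is then

$$g(u,v)=Mh(u)-D(u)+\tfrac12\|v-\lambda e\|^2 .$$

**Step 2: the solution for $\mu=0$.** On $\Omega(0)$, each nonzero spectral value of $u$ contributes $\lambda^2/4$ to the last term of $g$.

If some $u_j=0$, then $\zeta_j=-1$ and $h\ge1$, so $g\ge M-M_0-L>J\lambda^2/4$. If no block is zero and some block is interior, then $g\ge-L+(J+1)\lambda^2/4>J\lambda^2/4$.

In the remaining case, $u_j=s_j\ell_j$ and $v_j=t_j\ell_j'$, where $\ell_j=\frac12(1;\omega_j)$, $\ell_j'=\frac12(1;-\omega_j)$, $s_j>0$ and $t_j\ge0$. Writing $z=(s_j,t_j,\omega_j)_{j\le J}$, we have

$$g=\tfrac14J\lambda^2+g_0(z),\qquad g_0(z):=Mh(u)+\tfrac14\sum_j(t_j-\lambda)^2 .$$

If $g_0(z)=0$, then (6.1) gives $\xi_{j+1}=\xi_j^2$ for all $j$, and so all the coordinates $\zeta_j,\xi_j,\eta_j$ vanish. The unique minimizer is therefore the point $\bar z$ with $s_j=2$, $t_j=\lambda$ and $\omega_j=(0;1)$.

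Put $d=2^{J+1}$. For $z$ near $\bar z$, let $\varepsilon=\sqrt{g_0(z)}$. Then $\zeta_j$, $\eta_j-\xi_{j+1}$ and $t_j-\lambda$ are $O(\varepsilon)$, and (6.1) gives $\xi_j^2=\xi_{j+1}+O(\varepsilon)$. Descending from $j=J$, we find that all the coordinates $\zeta_j,\xi_j,\eta_j$ are $O(\varepsilon^{2^{-J}})$. Since $(s_j,\omega_j)$ depends smoothly on $u_j$,

$$\|z-\bar z\|^d\le Cg_0(z). \tag{6.2}$$

**Step 3: the upper estimate.** For $z$ near $\bar z$, the formulas

$$u_j=s_j\ell_j+\frac{\mu^2}{t_j}\ell_j',\qquad v_j=\frac{\mu^2}{s_j}\ell_j+t_j\ell_j' \tag{6.3}$$

define a point of $\Omega(\mu)$. For small $\mu$, every point of $\Omega(\mu)$ near $(\bar u,\bar v)$ has this form with $z$ near $\bar z$. This follows from Lemma 2.2, because $\bar u_j-\bar v_j$ has the distinct spectral values $2$ and $-\lambda$.

At the point (6.3),

$$g=\tfrac14J\lambda^2+g_0(z)+\mu^2R(z,\mu^2),$$

where $R$ is smooth near $(\bar z,0)$. By Theorem 4.2(b), for small $\mu$ every point of $S(\mu)$ corresponds to some $z_\mu$, and $z_\mu\to\bar z$ uniformly. Its optimality gives, for all $z$ near $\bar z$,

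$$g_0(z_\mu)+\mu^2R(z_\mu,\mu^2)\le g_0(z)+\mu^2R(z,\mu^2). \tag{6.4}$$

Taking $z=\bar z$ and using (6.2), we obtain $\|z_\mu-\bar z\|^d\le C\mu^2\|z_\mu-\bar z\|$. Hence $\|z_\mu-\bar z\|\le C\mu^{2/(d-1)}$.

**Step 4: the lower estimate.** Let $z(\sigma)$ be the curve on which $t_j=\lambda$ and the point $s_j\ell_j$ has the coordinates

$$\zeta_j=0,\qquad\xi_j=\sigma^{2^{j-1}},\qquad\eta_j=\sigma^{2^j}.$$

By (6.1) these points lie on the boundaries of the cones, and $g_0(z(\sigma))=M\sigma^d$.

At the point (6.3), $\det u_j=\mu^2s_j/t_j$. Therefore

$$R(z,0)=M\sum_j\frac{\langle\nabla_{u_j}h,\ell_j'\rangle}{t_j}-\sum_j\Big(\frac{s_j}{t_j}+\frac{\lambda}{2s_j}\Big),$$

where $\nabla h$ is evaluated at $(s_j\ell_j)_j$. Along the curve, $\nabla h=O(\sigma^2)$ and $s_j=2+2\xi_j+\eta_j$. So $s_1=2+2\sigma+O(\sigma^2)$, and $s_j=2+O(\sigma^2)$ for $j\ge2$. It follows that

$$\frac{d}{d\sigma}R(z(\sigma),0)\Big|_{\sigma=0}=\frac\lambda4-\frac2\lambda=:2\rho>0 .$$

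By continuity of the derivative, $R(z(-\sigma),\mu^2)\le R(\bar z,\mu^2)-\rho\sigma$ for all small $\sigma>0$ and $\mu>0$. Use (6.4) with $z=z(-\sigma)$, together with $g_0(z_\mu)\ge0$, to get

$$-C\mu^2\|z_\mu-\bar z\|\le M\sigma^d-\rho\mu^2\sigma .$$

The choice $\sigma^{d-1}=\rho\mu^2/(2M)$ gives $\|z_\mu-\bar z\|\ge\rho\sigma/(2C)$, which has order $\mu^{2/(d-1)}$.

For $\mu=0$, the map (6.3) is bi-Lipschitz near $\bar z$, and it changes by $O(\mu^2)$ as $\mu$ varies. Since $2/(d-1)<2$, both estimates carry over to $(u,v)$. ∎

Consider the class of instances with $Q=(Q_3)^J$, $x_0=0$ and $A$ satisfying (S). By Theorems 4.2(b) and 6.1, the supremum of the Hölder exponents valid for the whole class lies between $21^{-6J}$ and $2/(2^{J+1}-1)$. It is therefore $2^{-\Theta(J)}$.

## 7. Conclusion

The perturbation approach of [21] approximates the inverse problem for every constraint matrix, and the worst-case error in the optimal value is given exactly by (4.5). Under the feasibility assumption $v^0\in Q$ made there, the sharp order is $\mu^{4/3}$, and strict feasibility improves it to $\mu^2$. The recovered parameters have the same orders on average. In the worst case, their Hölder exponent decays exponentially with the number of cones.

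These results concern optimal values and global minimizers. They do not assert that a local method finds a global minimizer of $(\mathrm P_\mu)$, and we have not determined the base of the exponential in the worst-case exponent.
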